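# Combined Acceleration and Variance Reduction in One Optimizer Slot for Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a method, named AVIS, that minimizes an average of $n$ smooth convex losses while keeping only the weights and one momentum slot between gradient evaluations. If the average is strongly convex with condition number $\kappa$, AVIS reaches expected relative error $\epsilon$ with $O((n+\sqrt{n\kappa})\log(2n/\epsilon))$ microbatch gradients in expectation. For $\kappa\gtrsim n$ and $\epsilon\le1/\kappa$, this matches the known lower bound for algorithms with unlimited memory. Without strong convexity, AVIS matches the corresponding lower bound up to an additive $O(n\log n)$.

We also prove that the slot cannot be removed from methods whose updates are linear with scalar coefficients. A method with no slot takes steps $x\leftarrow x-\eta\nabla f_i(x)$. For every $n\ge2$ and every $T$, we construct a well-conditioned quadratic problem of unit scale on which *every* sequence of $T$ such steps ends at distance $\Omega(T^{-5})$ from the minimizer. The steps may be negative, arbitrarily long, and chosen with full knowledge of the problem. For step sizes fixed in advance and general smooth convex losses, the bound improves to $\Omega(1/T)$, which is sharp in $T$.

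## 1 Introduction

For a large model, every vector the size of the weights is expensive. Pham et al. (2021) met this cost when scaling image-text training to 3B weights, where a buffer for gradient accumulation would have taken another 11GB. They avoided the buffer by adding microbatch gradients directly into the optimizer's moment vectors, which are called *slots*. One piece of memory then does two jobs.

Their design suggests asking how many jobs one slot can do. The fastest methods for minimizing a sum of microbatch losses combine gradient accumulation, variance reduction and acceleration, and they keep several vectors for these purposes. Methods that update the weights during backpropagation can work with no extra vector at all. Since carefully chosen step sizes can partly replace momentum (Altschuler and Parrilo, 2025), it is not evident that even one slot is needed.

We answer the question for linear update rules on smooth convex finite sums. One slot gives the accelerated rate that is optimal with unlimited memory. With no slot, linear convergence is impossible.

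**Overview of the method.** AVIS stands for **A**cceleration and **V**ariance reduction **I**n one **S**lot. It starts from SARAH (Nguyen et al., 2017), which tracks the gradient through differences of microbatch gradients and periodically overwrites its estimate with a full gradient. AVIS replaces the overwrite with the operation of Pham et al.: it accumulates the full gradient on top of what the slot already holds.

**Overview of the theoretical results.** Because the slot is never cleared, it retains old sampling noise. We show that convexity makes each microbatch step remove more energy than its noise adds. This gives the accelerated rates of Theorems 1 and 2. For methods with no slot, we find an error to which every step contributes a nonnegative amount, whatever the sign of its step size. This gives the lower bounds of Theorems 3 and 4.

| Slots | Earlier results known to us | This paper |
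|---|---|---|
| 0 | Lower bounds for a constant step size and permutation orders | $\Omega(\epsilon^{-1/10})$ for all steps and orders; $\Theta(\epsilon^{-1/2})$ for step sizes fixed in advance |
| 1 | $O(\min\{n+\kappa,\ n\kappa^{0.79}\}\log(1/\epsilon))$ | $O((n+\sqrt{n\kappa})\log(2n/\epsilon))$ |
| Unlimited | $\Theta(\sqrt{n\kappa}\log(1/\epsilon))$ for $\kappa\gtrsim n$, $\epsilon\le1/\kappa$ | Attained with one slot |

**Table 1:** Microbatch gradients needed for relative error $\epsilon$ in a strongly convex objective. The first row fixes $n\ge2$ and $\kappa\ge9$, and bounds the initial distance and the microbatch gradients at the minimizer.

## 2 Related Work

**Saving gradient memory.** Pham et al. (2021) accumulate into the optimizer's slots. LOMO (Lv et al., 2024) and FORGE (Kukreja et al., 2026) consume each part of a gradient as backpropagation produces it. These works implement existing optimizers in less memory. We ask which convergence rates a given amount of memory permits.

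**Variance reduction and acceleration.** SVRG (Johnson and Zhang, 2013) and SARAH use $O((n+\kappa)\log(1/\epsilon))$ gradients. Katyusha (Allen-Zhu, 2018), MiG (Zhou et al., 2018) and ANITA (Li, 2021) improve $\kappa$ to $\sqrt{n\kappa}$. Besides the iterate, each of these three stores at least a snapshot and its full gradient. Without strong convexity, Lan et al. (2019) obtain the rate of our Theorem 2, and Song et al. (2020) reduce its additive term to $n\log\log n$. Both use several vectors.

**Earlier methods that fit in one slot.** SARAH fits, by the implementation in Section 4. So does full-batch gradient descent with silver step sizes, which gives the $n\kappa^{0.79}$ entry of Table 1. The heavy-ball method also fits, but it does not accelerate on general smooth strongly convex functions (Goujaud et al., 2023). We know of no earlier one-slot method with the $\sqrt{n\kappa}$ rate.

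**Ideas that we use.** The recursive gradient difference and its analysis by co-coercivity come from SARAH. Computing the full gradient at random times follows loopless SARAH (Li et al., 2020) and PAGE (Li et al., 2021). Random timing also underlies the continuized acceleration of Even et al. (2021). Our potential function is modeled on the energies of inertial systems with Hessian-driven damping (Alvarez et al., 2002; Shi et al., 2022).

**Lower bounds without a slot.** Safran and Shamir (2020) study standard shuffling schemes. Rajput et al. (2022) and Cha et al. (2023) allow arbitrary permutations and obtain the same dependence on $T$ as our Theorem 4. These results assume a constant step size. Unusual schedules can change what a method achieves, as shown for long steps by Altschuler and Parrilo (2025) and for negative steps by Shugart and Altschuler (2025). Our bounds cover both, and the order of the microbatches is unrestricted.

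## 3 Background on Finite Sums and Optimizer Slots

We minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$
Each microbatch loss $f_i$ is convex and $L_i$-smooth, meaning that its gradient is $L_i$-Lipschitz, with $L_i>0$. Put $L=\frac1n\sum_iL_i$. Let $x^*$ be a minimizer and write $F(x)=f(x)-f(x^*)$. If $f$ is $\mu$-strongly convex, put $\kappa=L/\mu$. The relative error of $x$ is $F(x)/F(x_0)$.

**Methods with $k$ slots.** The state consists of the weights $x$ and slots $v_1,\dots,v_k\in\mathbb R^d$, which start at zero. A *call* chooses an index $i$ and evaluates $c=\nabla f_i(x)$. It then makes two updates simultaneously:

- It adds to $x$ a linear combination of $v_1,\dots,v_k,c$.
- It replaces each slot by a linear combination of $v_1,\dots,v_k,c$.

The coefficients are scalars. The vector $c$ is discarded after the call, and the output of the method is $x$. The updates act on each coordinate separately, so they can be applied to each part of $c$ as it is produced.

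For $k=0$, every call has the form
$$x_{t+1}=x_t-\eta_t\nabla f_{i_t}(x_t),\qquad \eta_t\in\mathbb R. \tag{1}$$

**The benchmark.** Woodworth and Srebro (2016) prove lower bounds for randomized algorithms with unlimited memory, for $n\ge2$ and sufficiently large dimension. If $\kappa\ge Cn$ for an absolute constant $C$, and $\epsilon\le1/\kappa$, then relative error $\epsilon$ requires $\Omega(n+\sqrt{n\kappa}\log(1/\epsilon))$ calls. For convex problems of radius $R$, absolute error $\epsilon\le LR^2/C$ requires $\Omega(n+\sqrt{nLR^2/\epsilon})$ calls. We use these bounds only for comparison.

## 4 Acceleration and Variance Reduction with One Slot

Set $\eta=1/(3L)$ and $q_i=L_i/(nL)$. An iteration of AVIS has two further real parameters, $N$ and $\gamma$.

> **Algorithm 1: One iteration of AVIS.** The state is $(x,v)$, initially $(x_0,0)$.
>
> With probability $N/(N+1)$, take a **microbatch step**:
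> 1. Draw $i$ with probability $q_i$.
> 2. Set $(x,v)\leftarrow\big(x-\eta v,\ \ v-\nabla f_i(x)/(nq_i)\big)$, using the old $x$ and $v$ on the right.
> 3. Set $v\leftarrow v+\nabla f_i(x)/(nq_i)$, using the new $x$.
>
> Otherwise, take an **accumulation step**:
> 1. Set $v\leftarrow(1-\gamma)v+\nabla f_1(x)/n$.
> 2. For $i=2,\dots,n$, set $v\leftarrow v+\nabla f_i(x)/n$.

A microbatch step consists of two calls of a one-slot method, and an accumulation step consists of $n$ calls. The previous weights are never stored, because their gradient is subtracted from the slot at the moment the weights move.

With $\gamma=1$, the algorithm is a loopless form of SARAH, and $v$ estimates $\nabla f(x)$. We take $\gamma$ small. The discrepancy $\nabla f(x)-v$ can then be much larger than the gradient, and it serves as momentum.

## 5 Theoretical Results on the Role of the Slot

### 5.1 One slot suffices

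Let $\bar n=\max\{n,6\}$. In this subsection, $x_t$ denotes the weights after $t$ iterations of Algorithm 1. In the strongly convex case, constant parameters are enough.

**Theorem 1.** *Suppose that each $f_i$ is convex and $L_i$-smooth, and that $f$ is $\mu$-strongly convex. Run AVIS with $N=\bar n$ and $\gamma=\min\{1/4,\sqrt{\bar n/(3\kappa)}\}$. Each iteration uses at most three calls in expectation, and*
$$\mathbb E\,F(x_t)\le 2\bar n\left(1-\frac{\gamma}{7(\bar n+1)}\right)^{t}F(x_0).$$
*Hence $O((n+\sqrt{n\kappa})\log(2n/\epsilon))$ expected calls give expected relative error at most $\epsilon\in(0,1)$.*

*Proof.* See Appendix A.2. ∎

Without strong convexity, we change the two parameters over time.

**Theorem 2.** *Suppose that each $f_i$ is convex and $L_i$-smooth, and that $\|x_0-x^*\|\le R$. In iteration $t\ge1$, put $s=t+180$ and use*
$$N_s=\min\{\bar n,\ s/30\},\qquad \gamma_s=(7N_s+1)/s .$$
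*The first $t$ iterations use at most $3t+30n\ln(\bar n/6)$ calls in expectation, and*
$$\mathbb E\,F(x_t)\le\frac{11000\,\bar nLR^2}{(t+180)^2}.$$
*Hence $O(n\log(2n)+\sqrt{nLR^2/\epsilon})$ expected calls give expected absolute error at most $\epsilon$.*

*Proof.* See Appendix A.3. ∎

Both guarantees concern the last iterate. This is needed here, since a running average would occupy another slot.

### 5.2 One slot is necessary

The next theorem places no restriction on how the indices and step sizes in (1) are chosen. They may be random, come from a line search, or be optimized with full knowledge of the losses.

**Theorem 3.** *For all $n\ge2$ and $T\ge1$, there are convex $\frac32$-smooth quadratics $f_1,\dots,f_n$ in dimension at most $100T^2$, and a point $x_0$, with the following properties. The average $f$ is $\frac16$-strongly convex, $\|x_0-x^*\|=1$, and $\|\nabla f_i(x^*)\|\le1$ for all $i$. Every sequence of $T$ steps of the form (1) satisfies*
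$$\|x_T-x^*\|\ge10^{-7}\,T^{-5}.$$

*Proof.* See Appendix A.5. ∎

Shorter runs are included, since step sizes may be zero. By strong convexity, every zero-slot method needs $\Omega(\epsilon^{-1/10})$ calls in the worst case. For fixed $n$, AVIS solves the same problems in $O(\log(1/\epsilon))$ expected calls.

A mild condition on the step sizes gives the exact exponent. Call a step *long* if $\eta_t>1$.

**Theorem 4.** *For all $n\ge2$ and $\eta_*>1$, there are infinitely differentiable, convex, $2$-smooth functions $f_1,\dots,f_n$ on $\mathbb R^4$, and a point $x_0$, with the following properties. The average $f$ is $\frac14$-strongly convex, $\|x_0-x^*\|\le3$, and $\|\nabla f_i(x^*)\|\le2$ for all $i$. For every $T\ge1$, every sequence of $T$ steps of the form (1) whose last long step, if there is one, has size $\eta_*$ satisfies*
$$\|x_T-x^*\|\ge10^{-6}/T .$$

*Proof.* See Appendix A.6. ∎

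Theorem 4 covers two classes of methods, with any order of microbatches in each:

- **Real step sizes fixed in advance.** The value $\eta_*$ is read off the schedule.
- **Adaptive step sizes in $(-\infty,1]$.** A single instance works for all such methods and all $T$.

Rescaling the losses gives any strong convexity constant $\mu$, with the threshold for long steps at $1/(4\mu)$.

Cyclic steps with decreasing sizes attain this order in $T$. That rate is known (Gürbüzbalaban et al., 2019), and we include a version under our assumptions.

**Proposition 5.** *Suppose that each $f_i$ is convex and $L$-smooth, that $f$ is $\mu$-strongly convex, and that $\|\nabla f_i(x^*)\|\le G$ and $\|x_0-x^*\|\le R$. There is a fixed schedule with step sizes in $[0,1/L]$ for which $\|x_T-x^*\|=O(1/T)$. The constant depends only on $n,L,\mu,G,R$.*

*Proof.* See Appendix A.7. ∎

## 6 Limitations

**The guarantees are for convex finite sums.** They cover a sum of contrastive losses over fixed batches when the scores are linear in the trained weights. They do not cover the training of deep encoders. We assume exact arithmetic and known constants $L_i$, and Theorem 1 also uses $\mu$. We report no experiments.

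**The lower bounds concern the update (1).** They do not cover coordinatewise adaptive steps, decoupled weight decay, partial buffers, or schemes that hide state in the low-order digits of the weights.

**Some zero-slot rates remain open.** We do not know whether the exponent 5 in Theorem 3 can be lowered to 1. Theorem 4 is sharp in $T$, but it does not determine the dependence on $n$ and $\kappa$.

## 7 Conclusion

Pham et al. accumulated gradients into a momentum slot to save a buffer. Combined with recursive gradient differences, the same operation lets one slot provide both variance reduction and acceleration on smooth convex finite sums. No choice of scalar step sizes and microbatch order can replace that slot.

## Appendix A. Proofs

We first prove a general inequality for one iteration of AVIS and specialize it to Theorems 1 and 2. We then prove a general lemma about zero-slot trajectories and specialize it to Theorems 3 and 4.

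### A.1 General case with one slot

For a state $(x,v)$ and a number $\lambda>0$, write
$$g=\nabla f(x),\qquad e=x-x^*,\qquad F=F(x),\qquad u=g-v+\lambda e .$$

**Lemma 6.** *Let $N\ge6$, $\lambda>0$ and $\rho\ge0$. Put $\tau=N\eta$ and $\theta=\lambda\tau$, and suppose that $\gamma=\theta+\rho\le\frac14$. Define*
$$A=\frac32-\rho-\frac32\gamma,\qquad \Phi=\frac{A}{\tau}F+\frac12\|u\|^2+\frac14\|v\|^2 .$$
*Let $\Phi^+$ be the value of $\Phi$ after one iteration. Conditionally on $(x,v)$,*
$$(N+1)\big(\mathbb E\Phi^+-\Phi\big)+\rho\langle u,g-v\rangle\le-(1-\rho)\lambda\langle e,g\rangle-\Big(\frac14-\rho\Big)\|g\|^2-\frac\gamma4\|v\|^2 .$$

*Proof.* Consider a microbatch step. It gives $x^+=x-\eta v$ and $v^+=v+\delta_i$, where
$$\delta_i=\frac{\nabla f_i(x^+)-\nabla f_i(x)}{nq_i},\qquad \delta:=\mathbb E\delta_i=\nabla f(x^+)-g .$$
Put $Q=-\langle\delta,v\rangle=\langle\delta,x^+-x\rangle/\eta$, which is nonnegative by convexity. A convex $L_i$-smooth function satisfies the co-coercivity inequality
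$$\|\nabla f_i(x^+)-\nabla f_i(x)\|^2\le L_i\langle\nabla f_i(x^+)-\nabla f_i(x),\,x^+-x\rangle .$$
Therefore
$$\mathbb E\|\delta_i\|^2=\frac Ln\sum_i\frac{\|\nabla f_i(x^+)-\nabla f_i(x)\|^2}{L_i}\le L\langle\delta,x^+-x\rangle=\frac Q3 .$$

We bound the three parts of $\Phi$ in turn. By convexity,
$$F(x^+)-F\le\langle\nabla f(x^+),x^+-x\rangle=-\eta\langle g,v\rangle+\eta Q .$$
Since $u^+=u-\lambda\eta v-(\delta_i-\delta)$ and $\delta_i-\delta$ has mean zero,
$$\tfrac12\mathbb E\|u^+\|^2-\tfrac12\|u\|^2\le-\lambda\eta\langle u,v\rangle+\tfrac12\lambda^2\eta^2\|v\|^2+\tfrac16Q .$$
Finally,
$$\tfrac14\mathbb E\|v^+\|^2-\tfrac14\|v\|^2\le-\tfrac12Q+\tfrac1{12}Q .$$
Thus $N$ times the expected change of $\Phi$ in a microbatch step is at most
$$-A\langle g,v\rangle-\theta\langle u,v\rangle+\frac{\theta^2}{2N}\|v\|^2+\Big(A-\frac N4\Big)Q. \tag{2}$$
The last term is nonpositive because $A\le\frac32\le N/4$.

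Now consider an accumulation step. It leaves $x$ fixed, adds $g-\gamma v$ to $v$, and subtracts the same vector from $u$. The change of $\Phi$ is exactly
$$-\langle u,g\rangle+\gamma\langle u,v\rangle+\Big(\frac12-\frac32\gamma\Big)\langle g,v\rangle+\frac34\|g\|^2-\Big(\frac\gamma2-\frac34\gamma^2\Big)\|v\|^2. \tag{3}$$

The left side of the lemma is at most the sum of (2), (3) and $\rho\langle u,g-v\rangle$. In this sum, the coefficient of $\langle u,v\rangle$ is $-\theta+\gamma-\rho=0$. The coefficient of $\langle u,g\rangle$ is $-(1-\rho)$, and we substitute
$$\langle u,g\rangle=\|g\|^2-\langle g,v\rangle+\lambda\langle e,g\rangle .$$
The coefficient of $\langle g,v\rangle$ becomes $-A+\frac12-\frac32\gamma+(1-\rho)=0$. The coefficient of $\|g\|^2$ becomes $-(\frac14-\rho)$. The coefficient of $\|v\|^2$ is
$$-\frac\gamma2+\frac34\gamma^2+\frac{\theta^2}{2N}\le-\gamma\Big(\frac12-\frac3{16}-\frac1{48}\Big)\le-\frac\gamma4 .$$
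This proves the lemma. ∎

### A.2 The strongly convex case

*Proof of Theorem 1.* An iteration uses $(2N+n)/(N+1)\le3$ calls in expectation.

Apply Lemma 6 with $\rho=0$ and $\lambda=\gamma/\tau$. Then $1\le A\le\frac32$. Since $\gamma^2\le N/(3\kappa)=\mu\tau$, we have $\gamma\lambda\le\mu$. The lemma gives $(N+1)(\mathbb E\Phi^+-\Phi)\le-S$, where
$$S=\lambda\langle e,g\rangle+\tfrac14\|g\|^2+\tfrac\gamma4\|v\|^2 .$$
Strong convexity gives $\langle e,g\rangle\ge F+\frac\mu2\|e\|^2$. Together with $\|u\|^2\le3(\|g\|^2+\|v\|^2+\lambda^2\|e\|^2)$, this yields
$$\gamma\Phi\le\tfrac32\lambda F+\tfrac32\lambda\mu\|e\|^2+\tfrac38\|g\|^2+\tfrac74\gamma\|v\|^2\le7S .$$
Hence
$$\mathbb E\Phi^+\le\Big(1-\frac{\gamma}{7(N+1)}\Big)\Phi .$$

Initially $v=0$. We use $\|g\|^2\le2LF$, $\mu\|e\|^2\le2F$ and $\tau\lambda^2=\gamma\lambda\le\mu$ to get
$$\tau\Phi_0\le\tfrac32F(x_0)+\tau\|g_0\|^2+\tau\lambda^2\|e_0\|^2\le\Big(\frac72+\frac{2N}3\Big)F(x_0)\le2NF(x_0).$$
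Every state satisfies $F\le\tau\Phi$, so iterating the contraction proves the stated bound. The count of calls follows from $(\bar n+1)/\gamma=O(n+\sqrt{n\kappa})$. ∎

### A.3 The convex case

*Proof of Theorem 2.* For $s\ge180$, put $\lambda_s=6/(\eta s)$ and $\rho_s=(N_s+1)/s$. Then $\gamma_s=\lambda_sN_s\eta+\rho_s$. From $6\le N_s\le s/30$ we obtain
$$\gamma_s\le\tfrac14,\qquad \rho_s\le\tfrac1{20},\qquad \rho_s\le\tfrac12\gamma_s .$$
So Lemma 6 applies, with $1\le A_s\le\frac32$. Let $\Phi_s$ be its potential, and define
$$\mathcal E_s=\frac{\Phi_s}{\lambda_s^2}=w_sF+\frac12\Big\|\frac{g-v}{\lambda_s}+e\Big\|^2+\frac{\|v\|^2}{4\lambda_s^2},\qquad w_s=\frac{A_s\eta s^2}{36N_s}.$$

Fix $s\ge181$ and the state before the corresponding iteration, and let $u=g-v+\lambda_se$. Lemma 6, together with $\langle e,g\rangle\ge F$ and $\gamma_s\ge2\rho_s$, gives
$$\mathbb E\Phi_s^+\le\Phi_s-\frac{\langle u,g-v\rangle}s-\frac{\|v\|^2}{2s}-\frac{(1-\rho_s)\lambda_s}{N_s+1}F. \tag{4}$$
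Since $\lambda_s/\lambda_{s-1}=1-1/s$, we also have
$$\begin{aligned}\lambda_s^2\mathcal E_{s-1}&=\lambda_s^2w_{s-1}F+\frac12\Big\|u-\frac{g-v}s\Big\|^2+\frac14\Big(1-\frac1s\Big)^2\|v\|^2\\&\ge\Phi_s-\frac{\langle u,g-v\rangle}s-\frac{\|v\|^2}{2s}-\lambda_s^2(w_s-w_{s-1})F.\end{aligned}\tag{5}$$

To compare the coefficients of $F$, write
$$A_ss^2=\tfrac32s^2-s(N_s+1)-\tfrac32s(7N_s+1).$$
The subtracted terms are nondecreasing in $s$, so $A_ss^2-A_{s-1}(s-1)^2\le3s$. Using $N_s\ge N_{s-1}$,
$$\lambda_s(w_s-w_{s-1})\le\frac6{\eta s}\cdot\frac{3\eta s}{36N_s}=\frac1{2N_s}\le\frac{1-\rho_s}{N_s+1}.$$
By (4) and (5), the expected value of $\mathcal E_s$ after the iteration is at most the value of $\mathcal E_{s-1}$ before it.

At the start, $v=0$, $w_{180}\le75/L$ and $1/\lambda_{180}=10/L$. Also $F(x_0)\le LR^2/2$ and $\|g_0\|\le LR$. Therefore
$$\mathcal E_{180}\le\tfrac{75}2R^2+\tfrac{121}2R^2=98R^2 .$$
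Since $w_s\ge s^2/(108\bar nL)$ and $98\cdot108<11000$, the error bound follows.

An iteration uses at most $2+n/N_s$ calls in expectation. The second term equals $30n/s$ for $s\le30\bar n$ and is at most 1 afterwards. Summing from $s=181$ gives the stated count. ∎

### A.4 General case with no slot

Both lower bounds use the same grouping of the losses. Split the indices into two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. An *assignment* gives role 1 to one group and role 2 to the other, so there are two assignments. Let $\pi_1,\pi_2\in[\frac13,\frac23]$ be the fractions of indices with each role. For a parameter $h\in[0,1]$, put
$$h_1=h,\qquad h_2=1,\qquad \sigma_1=\pi_2,\qquad \sigma_2=-\pi_1 .$$
Then
$$\pi_1\sigma_1+\pi_2\sigma_2=0,\qquad \tfrac13\le|\sigma_j|\le\tfrac23,\qquad \bar h:=\pi_1h_1+\pi_2h_2\ge\tfrac13 .$$

For a sequence $(i_t,\eta_t)_{0\le t<T}$, let $j(t)$ be the role of $i_t$, and put $a_t=1-\eta_th_{j(t)}$. We say that the assignment and $h$ are *matched* to the sequence if there is no long step, or if $a_t=0$ at the last long step. When a long step exists, we obtain a matched choice by giving role 1 to the group used in the last one and taking $h$ to be the reciprocal of its size.

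**Lemma 7.** *Fix a matched assignment and $h$. Suppose that real sequences satisfy*
$$\xi_{t+1}=(1-\eta_tk_t)\xi_t-\eta_t\sigma_{j(t)},\qquad D_{t+1}=a_tD_t+c_t,$$
*where $k_t\in[0,1]$, $c_t\ge0$, $D_0\ge0$, $\xi_0=1$ and $|\xi_T|\le0.01$. Put $m_t=\min\{|\eta_t|,1\}$. Then there is $r\in\{0,\dots,T-1\}$ such that*
$$\sum_{t=r}^{T-1}m_t^2\ge\frac1{400T},\qquad D_T\ge0.95\sum_{t=r}^{T-1}c_t,$$
*and, for $r\le t<T$,*
$$|\xi_{t+1}|\le0.07,\qquad 0\le c_t\le D_{t+1}\le D_T/0.95 .$$

*Proof.* Let $r$ be the largest index with $\sum_{t\ge r}|\eta_t|>0.05$, and put $r=-1$ if there is none. Then $\sum_{t>r}|\eta_t|\le0.05$. So any product of the factors $1-\eta_tk_t$ over distinct indices $t>r$ is at least $0.95$, and the same holds for the factors $a_t$.

Solving the first recursion backwards from $T$ gives
$$|\xi_l|\le\frac{0.01+0.05}{0.95}<0.07\qquad\text{for all }l>r .$$
Since $\xi_0=1$, we must have $r\ge0$. Then $\sum_{t\ge r}m_t\ge0.05$, and Cauchy–Schwarz gives the first inequality.

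We claim that $a_rD_r\ge0$. Any step that is not long has $a_t\ge0$. If there is no long step, then every $D_t$ is nonnegative and the claim holds. Otherwise, the last long step has an index $t_0\le r$, and $a_{t_0}=0$. If $t_0=r$, the claim is immediate. If $t_0<r$, then $D_{t_0+1}=c_{t_0}\ge0$, and all later $a_t$ and $D_t$ are nonnegative.

It follows that $D_{t+1}\ge c_t\ge0$ for all $t\ge r$. Unrolling the second recursion, with the bound $0.95$ on products, gives the remaining inequalities. ∎

### A.5 Arbitrary step sizes

We use two classical inequalities. Bernstein's inequality says that a trigonometric polynomial $P$ of degree at most $T$ satisfies $\sup|P'|\le T\sup|P|$. Markov's inequality says that a polynomial $p$ of degree at most $T$ satisfies $\sup_{[0,1]}|p'|\le2T^2\sup_{[0,1]}|p|$.

Let $\Gamma=\{\cos(l\pi/(4T)):l=0,\dots,4T\}$. Applying Bernstein's inequality to $p(\cos\vartheta)$ gives
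$$|p'(0)|\le T\sup_{[-1,1]}|p|,\qquad \sup_{[-1,1]}|p|\le2\max_\Gamma|p|. \tag{6}$$
The second bound holds because every angle in $[0,\pi]$ is within $\pi/(8T)<1/(2T)$ of a grid angle.

*Proof of Theorem 3.* We first define a two-dimensional block. Fix an assignment, $h\in[0,1]$ and $z\in[-1,1]$, and put $\alpha=hz$. A loss with role $j$ is
$$\phi_j(\xi,\zeta)=\frac{h_j}4\xi^2+\frac{h_j}2\zeta^2+\alpha\sigma_j\xi\zeta+\sigma_j\xi .$$
Its Hessian has trace in $[0,\frac32]$ and determinant
$$\tfrac12h_j^2-\alpha^2\sigma_j^2\ge\tfrac12h_j^2-\tfrac49h^2\ge0 .$$
So $\phi_j$ is convex and $\frac32$-smooth. The average loss is $\frac{\bar h}4\xi^2+\frac{\bar h}2\zeta^2$, which is $\frac16$-strongly convex and minimized at 0. The block starts at $(1,0)$.

The instance is the direct sum of these blocks over both assignments and all $(h,z)$ with $2h-1\in\Gamma$ and $z\in\Gamma$. There are $M=2(4T+1)^2$ blocks, so the dimension is $2M\le100T^2$. We multiply the starting point and the linear terms $\sigma_j\xi$ by $M^{-1/2}$, which multiplies every trajectory by $M^{-1/2}$. Then $x^*=0$, $\|x_0\|=1$ and $\|\nabla f_i(0)\|\le\frac23$. The instance does not depend on the steps.

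Now fix any sequence $(i_t,\eta_t)$. For either assignment, the endpoint $(\xi_T,\zeta_T)$ of an unscaled block is polynomial in $(h,\alpha)$, of total degree at most $T$. It therefore has degree at most $T$ in each of $h$ and $z$. On the grid, both coordinates are bounded by $\sqrt M\|x_T\|$. Applying (6) in each variable shows that, for all $(h,z)\in[0,1]\times[-1,1]$,
$$|\xi_T|,\ |\zeta_T|\le K:=4\sqrt M\,\|x_T\| .$$

Let $Z_t(h)$ be the derivative of $\zeta_t$ with respect to $\alpha$ at $\alpha=0$. The polynomial $p(h)=hZ_T(h)$ is the derivative of $\zeta_T$ with respect to $z$ at $z=0$. By (6), $|p|\le TK$ on $[0,1]$. Since $p(0)=0$, the mean value theorem and Markov's inequality give
$$|Z_T(h)|\le2T^3K\qquad\text{for }0<h\le1. \tag{7}$$

Suppose that $\|x_T\|<10^{-7}T^{-5}$. Since $4\sqrt M\le30T$, we have $K<3\cdot10^{-6}T^{-4}$. Choose a matched assignment and $h\in(0,1]$, and set $\alpha=0$. With $j=j(t)$,
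$$\xi_{t+1}=\xi_t-\eta_t\Big(\frac{h_j}2\xi_t+\sigma_j\Big),\qquad Z_{t+1}=a_tZ_t-\eta_t\sigma_j\xi_t .$$
Put $D_t=\xi_t^2-2Z_t$. Expanding the square gives
$$D_{t+1}=a_tD_t+(\xi_{t+1}-\xi_t)^2,\qquad D_0=1 .$$
So Lemma 7 applies with $c_t=(\xi_{t+1}-\xi_t)^2$ and $k_t=h_j/2$.

Let $t\ge r$. If $|\xi_{t+1}-\xi_t|<0.1$, then $|\xi_t|<0.17$. In that case $|h_j\xi_t/2+\sigma_j|>0.1$, and hence $|\xi_{t+1}-\xi_t|\ge0.1|\eta_t|$. In either case, $c_t\ge0.01\,m_t^2$. The lemma now gives
$$D_T\ge\frac{0.95\cdot0.01}{400T}>\frac{2\cdot10^{-5}}T .$$
On the other hand, (7) gives
$$D_T\le K^2+4T^3K\le5T^3K<\frac{1.5\cdot10^{-5}}T .$$
This contradiction proves the theorem. ∎

### A.6 The sharp bound

We compare a problem with its image under a convex change of coordinates. Their minimizers correspond exactly. Their steps do not, because a tangent line lies below a convex graph in both directions.

*Proof of Theorem 4.* Take an infinitely differentiable $\omega:\mathbb R\to[0,1]$ that equals 1 on $[-0.2,0.2]$ and vanishes outside $[-\frac14,\frac14]$. Define $\Psi$ by
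$$\Psi(0)=0,\qquad \Psi'(\zeta)=\exp\int_0^\zeta\omega .$$
Then $\Psi$ is an increasing convex diffeomorphism of $\mathbb R$, with $e^{-1/4}\le\Psi'\le e^{1/4}$. On $[-0.2,0.2]$ we have $\Psi''\ge e^{-1/4}$.

Fix $h=1/\eta_*$ and an assignment. We define two scalar losses for role $j$ through their derivatives:
$$g_j(\xi)=h_j\xi+\sigma_j,\qquad \tilde g_j(\Psi(\zeta))=\Psi'(\zeta)\,g_j(\zeta).$$
Differentiating the second identity gives
$$\tilde g_j'(\Psi(\zeta))=h_j+\omega(\zeta)g_j(\zeta).$$
On the support of $\omega$, we have $0<g_1<1$ and $-1<g_2<0$. Hence $g_j'$ and $\tilde g_j'$ lie in $[0,2]$. Their averages over the losses are $\bar h$ and $\bar h(1+\omega(\zeta)\zeta)$, and both are at least $\frac14$. The averages of $g_j$ and of $\tilde g_j$ vanish at 0.

The instance is the direct sum of these two coordinates over the two assignments, started at $(1,\Psi(1),1,\Psi(1))$. It has $x^*=0$ and satisfies the stated bounds on smoothness, strong convexity and norms.

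Take a sequence of steps as in the theorem. One of the two assignments is matched to it. Write the two coordinates of that assignment as $\xi_t$ and $\Psi(\zeta_t)$, so that $\xi_0=\zeta_0=1$. Put
$$y_t=\zeta_t-\eta_tg_{j(t)}(\zeta_t),\qquad c_t=y_t-\zeta_{t+1},\qquad D_t=\xi_t-\zeta_t .$$
The step in the second coordinate reads
$$\Psi(\zeta_{t+1})=\Psi(\zeta_t)+\Psi'(\zeta_t)(y_t-\zeta_t).$$
Let $I_t$ be the interval between $\zeta_t$ and $y_t$. Taylor's formula gives
$$\Psi(y_t)-\Psi(\zeta_{t+1})=\int_{I_t}|y_t-z|\,\Psi''(z)\,dz\ge0. \tag{8}$$
Thus $c_t\ge0$, whatever the sign of $\eta_t$. Since $g_j$ is affine, $\xi_{t+1}-y_t=a_tD_t$. Therefore $D_{t+1}=a_tD_t+c_t$, with $D_0=0$.

Suppose that $\|x_T\|<10^{-6}/T$. Then $|\xi_T|\le0.01$ and
$$D_T\le(1+e^{1/4})\|x_T\|<\frac{3\cdot10^{-6}}T .$$
Apply Lemma 7 with $k_t=h_{j(t)}$. For $t\ge r$, we have $y_t=\xi_{t+1}-(D_{t+1}-c_t)$, and so $|y_t|\le0.1$.

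The part of $I_t$ within distance $0.1$ of $y_t$ therefore lies in $[-0.2,0.2]$. By (8) and $\Psi'\le e^{1/4}$,
$$c_t\ge\tfrac12e^{-1/2}\min\{|y_t-\zeta_t|,\ 0.1\}^2 .$$
If $|y_t-\zeta_t|<0.1$, then $|\zeta_t|<0.2$. In that case $|g_{j(t)}(\zeta_t)|>0.1$, and hence $|y_t-\zeta_t|\ge0.1|\eta_t|$. In either case, $c_t\ge m_t^2/400$. Lemma 7 now gives
$$D_T\ge\frac{0.95}{400^2\,T}>\frac{5\cdot10^{-6}}T,$$
which is a contradiction. ∎

### A.7 The matching upper bound

*Proof of Proposition 5.* Consider one cyclic pass with step size $\nu/n$, where $\nu\le\mu/(2L^2)$. Let it start at $x$, and put $b=\|x-x^*\|$.

Each map $y\mapsto y-(\nu/n)\nabla f_i(y)$ is nonexpansive and moves $x^*$ by at most $\nu G/n$. All iterates in the pass are thus within $b+\nu G$ of $x^*$. The gradients used have norm at most $2G+Lb$, so the iterates are within $\nu(2G+Lb)$ of $x$. The pass therefore ends within $\nu^2L(2G+Lb)$ of the point $x-\nu\nabla f(x)$. That point is within $(1-\nu\mu)b$ of $x^*$. Hence the new distance satisfies
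$$b^+\le(1-\nu\mu/2)\,b+2\nu^2LG .$$

Number the passes from $k_0=\lceil8\kappa^2\rceil$, and use $\nu=4/(\mu k)$ in pass $k$. Put $C=\max\{k_0R,\ 32LG/\mu^2\}$. The distance $b_k$ at the start of pass $k$ satisfies
$$b_{k+1}\le\Big(1-\frac2k\Big)b_k+\frac C{k^2}.$$
Since $(k-1)/k^2\le1/(k+1)$, induction gives $b_k\le C/k$. Running $\lfloor T/n\rfloor$ passes and setting the remaining step sizes to zero proves the claim. ∎
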